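# An Extremal Property of Gaussian Interactions in Neural Networks with Continuous Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous attractor network with quadratic gain and global divisive normalization, Fung, Wong and Wu found that a Gaussian interaction gives the $n$th distortion mode of the bump the eigenvalue $2^{1-n}$, for $n\ge1$. We ask whether another interaction can restore the shape of the bump faster. For bounded, integrable interactions on the line that are positive mixtures of Gaussians, we prove that every bump has width eigenvalue at least $1/2$ and skewness eigenvalue at least $1/4$. For each integer $m\ge1$, the sum of the $m$th powers of the shape eigenvalues is also at least its Gaussian value. Equality in any one of these bounds forces the interaction to be a single Gaussian. In the same class we obtain a sharp bound on the inhibition that a bump can withstand, and the exact exponential decay rate of the spectrum. Outside the class the width eigenvalue can be less than $1/2$, but for every even, non-negative, integrable interaction of bounded variation some shape eigenvalue exceeds $3/8$.

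---

A recurrent network that represents a continuous quantity must meet two demands. Its activity pattern should move freely when the quantity changes, and it should resist every other deformation. Symmetry of the connections takes care of the first demand. How well the second is met depends on the profile of the connections.

Continuous attractor neural networks (CANNs) make this precise [1–3]. Their stationary states are translates of a bump of activity, whose position is neutrally stable. The remaining modes describe changes of height, width, skewness and finer features. Their decay justifies describing the network by the bump position alone, and it lets the attractor survive small perturbations as a slow manifold [4,5]. For a CANN with divisive normalization and Gaussian interactions, Fung, Wong and Wu computed the whole spectrum and built a theory of tracking on it [6,7].

The Gaussian was chosen in [6] because it makes the model solvable. To our knowledge, its standing among other interactions has not been examined. Three questions arise: 1) whether another interaction gives a stiffer bump, 2) whether the spectrum identifies the interaction as Gaussian, and 3) whether there is a limit to the stiffness that excitation can produce. In this Letter we address the first two for all mixtures of Gaussians, and the third for general excitatory interactions.

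For a general interaction neither the bump nor its modes are known explicitly. We first show that a mixture of Gaussian interactions can only hold bumps that are themselves mixtures of Gaussians. The linearized network is then an average of exactly solvable operators, and its traces are sums over fixed points of Möbius maps. A monotonicity argument bounds these sums. No small parameter is needed, and the bump is not assumed to be unique or stable.

Without external input, the synaptic input $U(x,t)$, $x\in\mathbb R$, obeys [6]

$$
\tau\frac{\partial U}{\partial t}=-U+\frac{\rho\,J*U^2}{1+k\rho\int U^2dx},\tag{1}
$$

where $*$ denotes convolution, $\rho$ is the neural density and $k>0$ is the strength of inhibition. We call $J$ *excitatory* if it is even, non-negative, of bounded variation, and $0<\int J<\infty$. We call it a *Gaussian mixture* if

$$
J(x)=\int_{(0,\infty)}g_b(x)\,\nu(db),\qquad g_b(x)=\frac{e^{-x^2/2b}}{\sqrt{2\pi b}},\qquad J(0)<\infty,\tag{2}
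$$

for a finite positive measure $\nu\neq0$. Such interactions are excitatory. Examples are $e^{-|x|^\gamma}$ for $0<\gamma\le2$, $(1+x^2)^{-\gamma}$ for $\gamma>1/2$, and $\operatorname{sech}x$. We write $b_-\ge0$ and $b_+\le\infty$ for the endpoints of the support of $\nu$. They are the squares of the shortest and longest interaction ranges.

A *bump* is any nonzero square-integrable stationary state $\tilde U$. With $B=1+k\rho\int\tilde U^2$, its profile $\phi=\rho\tilde U/B$ satisfies

$$
\phi=J*\phi^2.\tag{3}
$$

Conversely, a nonzero solution of Eq. (3) gives a bump when $B=1+kB^2\int\phi^2/\rho$ has a root, that is, when

$$
k\le k_c\equiv\frac{\rho}{4\int\phi^2}.\tag{4}
$$

Every Gaussian mixture has at least one profile (see Appendix).

Small fluctuations about a bump obey $\tau\,\partial_t\delta U=(F-1)\delta U$, where

$$
Fu=Ku-\frac{2kB}{\rho}\,\phi\int\phi u\,dx,\qquad Ku=2J*(\phi u).\tag{5}
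$$

Equation (3) gives $K\phi=2\phi$ and $K\phi'=\phi'$. Since $F-K$ has range spanned by $\phi$, inhibition only replaces the eigenvalue $2$ by the height eigenvalue $\lambda_0=2/B$. The position mode has $\lambda_1=1$. We call the remaining eigenvalues the *shape eigenvalues*. They do not depend on $k$. A shape mode with eigenvalue $\lambda<1$ relaxes in time $\tau/(1-\lambda)$, so smaller eigenvalues mean a stiffer bump.

The analysis starts from the following description of the stationary states. All proofs are in the Appendix.

**Lemma.** *If $J$ is a Gaussian mixture, then every bump profile is, after a translation,*

$$
\phi(x)=\int_{(0,\infty)}e^{-px^2/2}\,\mu(dp),\tag{6}
$$

*where $\mu$ is a finite positive measure carried by $1/(2b_+)\le p\le1/(2b_-)$.*

In particular $\phi$ is even, so the modes split by parity. We list the even shape eigenvalues as $\lambda_2\ge\lambda_4\ge\cdots$ and the odd ones as $\lambda_3\ge\lambda_5\ge\cdots$. All are positive. As in [6], $\lambda_2$ belongs to the width and $\lambda_3$ to the skewness.

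**Theorem 1.** *Let $J$ be a Gaussian mixture. For every bump and every integer $m\ge1$,*

$$
\sum_{n=2,4,\dots}\lambda_n^m\ \ge\sum_{n=2,4,\dots}2^{(1-n)m},\qquad
\sum_{n=3,5,\dots}\lambda_n^m\ \ge\sum_{n=3,5,\dots}2^{(1-n)m}.\tag{7}
$$

*Moreover,*

$$
\lambda_2\ge\tfrac12,\qquad\lambda_3\ge\tfrac14.\tag{8}
$$

*If $J$ is a single Gaussian, all of these are equalities. Otherwise all of them are strict.*

We now draw some consequences and examine the limits of the result.

*1) Recovery of the bump shape:* Suppose $\lambda_2<1$, so that all shape modes decay, and put $\tau_n=\tau/(1-\lambda_n)$. By Eq. (8), the width relaxes in no less than $2\tau$ and the skewness in no less than $4\tau/3$. Summing Eq. (7) over $m$ bounds the total delay caused by the recurrent connections:

$$
\sum_{n\ge2}(\tau_n-\tau)\ \ge\ \tau\sum_{j\ge1}\frac1{2^j-1}\approx1.607\,\tau.\tag{9}
$$

Among Gaussian mixtures, only a single Gaussian attains any of these values. One relaxation time is therefore enough to identify it within this class.

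As an illustration, $J=e^{-|x|}/2$ has the profile $\phi=\frac32\operatorname{sech}^2(x/2)$. Its modes solve the Pöschl–Teller equation, which gives $\lambda_n=12/[(n+2)(n+3)]$ for $n\ge1$. Thus $\lambda_2=3/5$ and $\lambda_3=2/5$.

*2) The critical inhibition:* The trace of $K$ is $2J(0)\int\phi$, and Eq. (7) with $m=1$ shows that it is at least $4$. Integrating Eq. (3) gives $\int\phi=\int J\int\phi^2$. Hence every profile of a Gaussian mixture satisfies

$$
k_c\le\frac{\rho}{8}\,J(0)\int J\,dx,\tag{10}
$$

with equality only for a single Gaussian. In that case the right-hand side is the critical value found in [6]. For a given peak strength and total strength, no other mixture holds a bump under such strong inhibition.

*3) Modes of high order:* The tail of the spectrum measures the spread of the interaction ranges.

**Theorem 2.** *For every bump of a Gaussian mixture, $\lambda_n^{1/n}$ converges to the root $q\in[1/2,1]$ of*

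$$
q+\frac1q=2+\frac{b_-}{2b_+}.\tag{11}
$$

The spectrum thus determines the ratio of the shortest range to the longest, whatever the weights in the mixture. Unless $J$ is a single Gaussian, $q>1/2$, so $\lambda_n>2^{1-n}$ for all sufficiently large $n$.

*4) General excitatory interactions:* The mixture assumption cannot simply be dropped, but little can be gained without it.

**Theorem 3.** *(a) For every excitatory $J$, every bump has a shape eigenvalue greater than $3/8$.*

*(b) For small $\epsilon>0$, the interaction $g_1-\epsilon g_{1/2}$ is positive and decreasing in $|x|$, and it has a profile with $\lambda_2<1/2$.*

The slowest shape mode therefore always decays at a rate below $5/(8\tau)$. No excitatory interaction improves on the Gaussian rate $1/(2\tau)$ by as much as 25 per cent.

In summary, the solvable network of [6] is an extreme member of a large family. Among Gaussian mixtures it alone minimizes the width eigenvalue, the skewness eigenvalue and every power sum in Eq. (7). We have not proved the individual bound $\lambda_n\ge2^{1-n}$ for every $n$. It is established for $n=2,3$ and, for each bump, for all large $n$. We conjecture that it also holds in between. We do not claim that the constant $3/8$ is optimal.

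Related spectral problems have been studied in other settings. Equation (3) also describes solitary waves, for which Albert [8] and Frank and Lenzmann [9] proved nondegeneracy for particular classes of kernels. Those results bound shape eigenvalues from above, whereas ours bound them from below. The closest analogue of Eq. (8) that we know is the level ordering of Grosse and Martin for Schrödinger potentials that are convex or concave in $x^2$ [10]. Here the operator is nonlocal, and the potential is the unknown bump itself. Equation (7) is in the spirit of Luttinger's isoperimetric inequalities for traces [11], and Theorem 3(a) is in the spirit of the universal bounds of Payne, Pólya and Weinberger [12].

The proofs borrow several tools. Equation (3) is the equation for a boundary law of a Markov field on a tree [13]. Treating the variances in a Gaussian mixture as random resistances follows Biskup and Spohn [14], and the step that removes the harmonic part is a mass-transport argument [15]. Trace formulas over fixed points go back to Ruelle [16], and were applied to random matrix products by Pollicott [17]. The existence proof uses Lieb's rearrangement method [18].

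The main inequality is not special to one dimension. For Gaussian mixtures on $\mathbb R^d$ with $J(0)<\infty$, every bump satisfies

$$
\operatorname{tr}K^m\ge\frac{2^m}{(1-2^{-m})^d}\quad(m=1,2,\dots),\qquad k_c\le\frac{\rho}{2^{d+2}}\,J(0)\int J\,dx,\tag{12}
$$

with equality only for a single Gaussian. The two-dimensional network of [7] is therefore extremal in this sense too.

## Appendix: Mathematical Derivations

*Preliminaries.* Let $J$ be excitatory and let $\phi$ be a profile. Since $J\in L^1\cap L^\infty$, $\phi$ is continuous, bounded, integrable and non-negative. The open set $\{\phi>0\}$ is preserved by shifts in the support of $J$. That support is symmetric and contains an interval, so $\phi>0$ everywhere. Since $J'$ is a finite measure, convolution with $J$ gains one derivative, and $\phi$ lies in every Sobolev space $H^r$.

Put $P=K/2$. This compact operator has the same nonzero eigenvalues as the self-adjoint operator $S=\phi^{1/2}J\phi^{1/2}$, where $J$ acts by convolution. In turn, $S$ is unitarily equivalent to the Markov operator

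$$
Mu=\frac{J*(\phi^2u)}{\phi}\quad\text{on }L^2(\phi^3dx).\tag{13}
$$

For a Gaussian mixture, both $J$ and its Fourier transform $\hat J$ are positive. By the Perron–Frobenius theorem, the eigenvalue $1$ of $M$ is then simple, and all the others lie in $(0,1)$.

To obtain a profile for a Gaussian mixture, maximize $\int r\,(J*r)$ subject to $\|r\|_{3/2}=1$. By Riesz's rearrangement inequality, a maximizing sequence can be taken non-negative, even and decreasing in $|x|$. It is then bounded by $(2|x|)^{-2/3}$. Helly's theorem and dominated convergence give a subsequence that converges in $L^1+L^2$, where the functional is continuous. The limit is a maximizer and satisfies $J*r=\kappa r^{1/2}$ with $\kappa>0$. Then $\phi=r^{1/2}/\kappa$ solves Eq. (3), and it is square integrable because $J*r\in L^{3/2}\cap L^\infty$.

*Proof of the Lemma.* On the infinite tree of degree three, with root $o$, we construct random variables $X_v$ on the vertices and $b_e$ on the edges. Give $X_o$ the density $\phi^3/\int\phi^3$. Along each edge $uv$ leading away from $o$, given $X_u=x$, draw $(b_{uv},X_v)$ independently from

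$$
\phi(x)^{-1}g_b(x-y)\,\phi(y)^2\,\nu(db)\,dy.
$$

This is a probability measure by Eq. (3). On any finite subtree the joint law is proportional to

$$
\prod_{uv}g_{b_{uv}}(x_u-x_v)\,\nu(db_{uv})\prod_v\phi(x_v)^{3-\deg v}\,dx_v,\tag{14}
$$

with degrees taken in the subtree. Hence the law is invariant under all automorphisms of the tree.

Let $\mathcal F_n$ be generated by all the $b_e$ and by the $X_v$ at distance at least $n$ from $o$. By Eq. (14), the remaining $X_v$ are jointly Gaussian given $\mathcal F_n$. Their conditional means $\eta^n_v$ are harmonic for the conductances $1/b_e$.

By reverse martingale convergence, the conditional law of any finite set of the $X_v$ converges weakly, almost surely, to its conditional law given $\mathcal F_\infty=\bigcap_n\mathcal F_n$. The limit is therefore Gaussian, with means $\eta_v=\lim_n\eta_v^n$, and

$$
\sum_{v\sim u}\frac{\eta_v-\eta_u}{b_{uv}}=0.\tag{15}
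$$

Since $\mathcal F_\infty$ does not depend on the root, the law of $(b,\eta)$ is also invariant. Each term of Eq. (15) is integrable, because

$$
E\frac{|\eta_v-\eta_u|}{b_{uv}}\le E\frac{|X_v-X_u|}{b_{uv}}\le\frac{\int\phi^4}{\int\phi^3}\int b^{-1/2}\nu(db)<\infty.
$$

Multiply Eq. (15) by $\arctan\eta_u$ and take expectations. The three terms are equal, and exchanging $u$ and $v$ gives

$$
E\,\frac{(\eta_v-\eta_u)(\arctan\eta_v-\arctan\eta_u)}{b_{uv}}=0.
$$

Thus all the $\eta_v$ equal one random number $z$, which is unchanged by automorphisms.

This number is deterministic. Indeed, approximate $\arctan z$ in mean square by a function of the variables in a finite ball. The image of this function under any automorphism approximates $\arctan z$ equally well. When the two balls are a distance $\ell$ apart, the Markov property bounds the correlation of the two functions by the $\ell$th power of the second eigenvalue of $M$. Letting $\ell\to\infty$ shows that $\arctan z$ has zero variance. We translate $\phi$ so that $z=0$.

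Fix a neighbour $v$ of $o$, and let $Q_x$ be the law of the branch through $v$ given $X_o=x$. Integrating out the $X$ variables on levels $1,\dots,n-1$ of this branch leaves a factor $\exp(-c_nx^2/2+j_nx)$. Here $c_n$ and $j_n$ depend only on the resistances $b_e$ and the level-$n$ values in the branch.

The number $c_n$ is the effective conductance of the branch from $o$ to level $n$. It decreases to a limit $c$. An infinite branch with all resistances equal to $b$ has resistance $2b$, so $1/(2b_+)\le c\le1/(2b_-)$.

The logarithmic derivative $j_n-c_nx$ of the factor is the conditional mean of $(X_v-x)/b_{ov}$. Averaging over $X_o$ given $\mathcal F_n$ yields

$$
j_n-c_n\eta_o^n=\frac{\eta_v^n-\eta_o^n}{b_{ov}}.
$$

Hence $j_n\to0$ almost surely, and so $Q_y$-almost surely for some $y$. On the $\sigma$-field generated by the resistances of the branch and its values on levels $\ge n$,

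$$
\frac{dQ_x}{dQ_y}=\frac{\phi(y)}{\phi(x)}\exp\Big[-\frac{c_n}{2}(x^2-y^2)+j_n(x-y)\Big].
$$

Under $Q_y$ these ratios form a reverse martingale of mean one, so they converge in mean. It follows that

$$
\phi(x)=\phi(y)\,E_{Q_y}\,e^{-c(x^2-y^2)/2}.
$$

This is Eq. (6). The measure $\mu$ has mass $\phi(0)$, and it has no atom at $0$ because $\phi\in L^2$. ∎

Since $J$ is strictly decreasing in $|x|$, $K$ acts on odd functions through a positive kernel on the half-line. There $-\phi'>0$ by Eq. (6). Thus $\lambda_1=1$ is the largest odd eigenvalue, and it is simple.

*Proof of Theorem 1.* Write $e_c(x)=e^{-cx^2/2}$. Then $\phi^2=\int e_t\,\sigma(dt)$, where $\sigma$ is the image of $\mu\otimes\mu$ under $(p,p')\mapsto p+p'$. Since $g_b*e_t=(1+bt)^{-1/2}e_{t/(1+bt)}$, Eq. (3) and uniqueness of the Laplace transform give

$$
\int G(p)\,\mu(dp)=\iint(1+bt)^{-1/2}\,G\Big(\frac t{1+bt}\Big)\,\sigma(dt)\,\nu(db)\tag{16}
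$$

for every measurable $G\ge0$. Taking $G=p^r$ gives $\int p^r d\mu\le\int b^{-1/2}d\nu\int t^{r-1/2}d\sigma$. By induction in steps of $1/2$, all positive moments of $\mu$ and $\sigma$ are finite. Also $\int t^{-1/2}d\sigma<\infty$, because $\phi\in L^2$.

*Step 1: the traces.* The operator $P$ is the integral, against $\mu(dp)\nu(db)$, of the operators $P_{p,b}u=g_b*(e_pu)$. They satisfy

$$
P_{p,b}\,e_c=f'(c)^{1/4}e_{f(c)},\qquad f(c)=f_{p,b}(c)=\frac{c+p}{1+b(c+p)}.\tag{17}
$$

For a word $w=(p_1,b_1,\dots,p_m,b_m)$, let $P_w$ and $f_w$ be the corresponding compositions, with the first pair acting first. Let $dw$ denote the product measure. Then $P^m=\int P_w\,dw$, and the first identity in Eq. (17) holds for $P_w$ and $f_w$.

The map $f_w$ is increasing and bounded on $[0,\infty)$, with $f_w(0)>0$ and $f_w'<1$. It has a unique fixed point $c_w>0$, and $f_w(c)>c$ exactly when $c<c_w$. Put $q_w=f_w'(c_w)^{1/2}<1$.

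The kernel of $P_w$ has the form $C\exp(-\alpha x^2/2-\beta y^2/2+\gamma xy)$ with $\gamma>0$. Comparison with Eq. (17) gives $C=\sqrt{\gamma/2\pi}$ and $f_w(c)=\alpha-\gamma^2/(\beta+c)$. At the fixed point this yields $\alpha+\beta=\gamma(q_w+1/q_w)$. Therefore

$$
\int P_w(x,\pm x)\,dx=\frac{q_w^{1/2}}{1\mp q_w}.\tag{18}
$$

Since $\phi$ is even, the kernels of $P^m$ and $S^m$ agree at $(x,\pm x)$. The even and odd parts of $S^m$ have continuous positive semidefinite kernels, so Mercer's theorem applies. Expanding Eq. (18) in powers of $q_w$ gives

$$
\operatorname{tr}_{\rm even}P^m=\sum_{n=0,2,\dots}Z_m(n),\qquad
\operatorname{tr}_{\rm odd}P^m=\sum_{n=1,3,\dots}Z_m(n),\qquad
Z_m(n)=\int q_w^{\,n+1/2}\,dw.\tag{19}
$$

*Step 2: a comparison function.* Fix $n\ge0$ and put $s=n+\frac12$. Define

$$
(LH)(c)=\iint f_{p,b}'(c)^{s/2}\,H(f_{p,b}(c))\,\mu(dp)\,\nu(db),\qquad
h(c)=\int\frac{t^n\,\sigma(dt)}{(c+t)^s}.
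$$

Direct calculation gives

$$
f_{p,b}'(c)^{s/2}\,\big(f_{p,b}(c)+t\big)^{-s}=(1+bt)^{-s}\Big(c+p+\frac t{1+bt}\Big)^{-s}.\tag{20}
$$

Multiply by $t^n$, integrate, apply Eq. (16) and symmetrize in $p$ and $p'$. The result is

$$
Lh(c)=\iint\frac{\frac12(p^n+p'^n)}{(c+p+p')^s}\,\mu(dp)\mu(dp'),\qquad
h(c)=\iint\frac{(p+p')^n}{(c+p+p')^s}\,\mu(dp)\mu(dp').\tag{21}
$$

Let $\theta_n=\inf_cLh(c)/h(c)$. Then $\theta_0=1$ and $\theta_1=1/2$, and convexity gives $\theta_n\ge2^{-n}$.

By the moment bounds, $Lh/h$ extends continuously to the compact interval $0\le c\le\infty$. If $n\ge2$ and $\mu$ is not a point mass, strict convexity makes this ratio exceed $2^{-n}$ at every point. In that case $\theta_n>2^{-n}$.

*Step 3: the fixed points.* We claim that

$$
Z_m(n)\ge\theta_n^m.\tag{22}
$$

Let $\mathcal S$ be the class of functions $H(c)=\int(c+t)^{-s}\omega(dt)$, with $\omega\ne0$ a finite positive measure on $(0,\infty)$. Such a function decreases, while $c^sH(c)$ increases to a finite limit. Both $H$ and

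$$
H^\sharp(u)\equiv u^{-s}H(1/u)=\int(1+tu)^{-s}\,\omega(dt)
$$

are log-convex, being mixtures of log-convex functions.

We have $h\in\mathcal S$. By Eq. (20), the functions $N_w(c)=f_w'(c)^{s/2}h(f_w(c))$ and $L^mh=\int N_w\,dw$ also belong to $\mathcal S$. Let $\Pi_c$ be the probability law on words with density

$$
\pi(w|c)=\frac{N_w(c)}{L^mh(c)}.
$$

We first show that $c_w$ increases stochastically with $c$ under $\Pi_c$. Generate the word one letter at a time. Suppose the first $j-1$ maps have carried $c$ to $\bar c$, and put $H=L^{m-j}h$. Then $p_j$ has law proportional to $H_1(\bar c+p)\,\mu(dp)$, where

$$
H_1(y)=\int(1+by)^{-s}H\Big(\frac y{1+by}\Big)\nu(db).
$$

This function belongs to $\mathcal S$, by Eq. (20) with $p=0$. Given $y=\bar c+p_j$, the letter $b_j$ has law proportional to $H^\sharp(1/y+b)\,\nu(db)$.

For log-convex $G$ and $u'>u$, the ratio $G(u'+r)/G(u+r)$ is non-decreasing in $r$. Hence $p_j$ increases stochastically with $\bar c$, and $b_j$ decreases stochastically with $y$. The next state $f_{p_j,b_j}(\bar c)$ increases with $\bar c$ and $p_j$, and decreases with $b_j$. By induction, words started from $c<c'$ can be coupled so that $p_j\le p_j'$ and $b_j\ge b_j'$ for all $j$. Then $f_w\le f_{w'}$ everywhere, and so $c_w\le c_{w'}$.

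Next put $\Psi(c)=\Pi_c(c_w>c)$. For all $c>0$,

$$
\pi(w|c)\le\frac{N_w(0)+\lim_{y\to\infty}y^sN_w(y)}{L^mh(1)}.
$$

The second term in the numerator is integrable in $w$ because $L^mh\in\mathcal S$. The first has integral $L^mh(0)$. Since $f'<1$, this is at most its value for $n=0$, which is $\int t^{-1/2}d\sigma<\infty$. Dominated convergence gives $\Psi(c)\to1$ as $c\to0$, and $\Psi(c)\to0$ as $c\to\infty$.

Take the grid $c_i=e^{i\delta}$, $i\in\mathbb Z$, with $\delta>0$. Stochastic monotonicity gives $\Psi(c_{i+1})\ge\Pi_{c_i}(c_w>c_{i+1})$. When $c_i<c_w\le c_{i+1}$, the monotonicity properties of $\mathcal S$ give $\pi(w|c_i)\le e^{s\delta}\pi(w|c_w)$. Therefore

$$
1=\sum_i\big[\Psi(c_i)-\Psi(c_{i+1})\big]\le\sum_i\Pi_{c_i}(c_i<c_w\le c_{i+1})\le e^{s\delta}\int\pi(w|c_w)\,dw.
$$

At the fixed point,

$$
\pi(w|c_w)=q_w^s\,\frac{h(c_w)}{L^mh(c_w)}\le q_w^s\,\theta_n^{-m}.
$$

Letting $\delta\to0$ proves Eq. (22).

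*Step 4: conclusion.* Insert Eq. (22) into Eq. (19). The terms $\theta_0^m=1$ and $\theta_1^m=2^{-m}$ cancel the contributions of $\phi$ and $\phi'$. For either parity, with $n\ge2$, this leaves

$$
\sum_n\lambda_n^m\ge\sum_n(2\theta_n)^m.\tag{23}
$$

Taking $m$th roots and letting $m\to\infty$ gives $\lambda_2\ge2\theta_2$ and $\lambda_3\ge2\theta_3$. Equations (7) and (8) follow, and they are strict unless $\mu$ is a point mass.

If $\mu$ is a point mass, then $\phi$ is Gaussian, and so is $\hat J=\hat\phi/\widehat{\phi^2}$. Conversely, if $J$ is a single Gaussian, the Lemma makes $\mu$ a point mass, and the spectrum is that of [6]. ∎

In $d$ dimensions, the proof of the Lemma applies with Eq. (15) read one coordinate at a time. The exponent $1/2$ in Eq. (16) becomes $d/2$, and the right-hand side of Eq. (18) is raised to the power $d$. Steps 2 and 3 hold unchanged with $s=n+d/2$. Hence $\operatorname{tr}P^m\ge\sum_n\binom{n+d-1}{n}\theta_n^m$, which gives Eq. (12).

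*Proof of Theorem 2.* Let $p_-$ be the lower endpoint of the support of $\mu$. The Lemma gives $p_-\ge1/(2b_+)$. If $p_->0$, Eq. (16) places $2p_-/(1+2bp_-)$ in the support of $\mu$ for every $b$ in the support of $\nu$. This forces $2bp_-\le1$. In all cases, then, $p_-=1/(2b_+)$.

By Mehler's formula, $P_{p,b}$ has eigenvalues $q^{n+1/2}$ with parity $(-1)^n$, where $q<1$ solves $q+1/q=2+pb$. In each parity class, the eigenvalues of $P$ increase with $\hat J$, by the min–max principle for $\phi^{1/2}J\phi^{1/2}$. They also increase with $\phi$, by the same principle for $J^{1/2}\phi J^{1/2}$.

For any $p>p_-$ and $b>b_-$, there is $\delta>0$ with

$$
\delta\,e_p\le\phi\le\phi(0)\,e_{p_-},\qquad\delta\,e_b\le\hat J\le\hat J(0)\,e_{b_-}.
$$

Compare eigenvalues, take $n$th roots, and let $p\downarrow p_-$ and $b\downarrow b_-$. This gives Eq. (11). When $p_-b_-=0$, the upper comparison is replaced by the trivial bound $\lambda_n\le2$. ∎

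*Proof of Theorem 3(a).* Let $E$ and $\langle\cdot,\cdot\rangle$ refer to the probability density $\phi^3/\int\phi^3$. Put

$$
I=E(\phi'/\phi)^2,\qquad\psi=\frac{\phi'}{\sqrt I\,\phi},\qquad\chi=\frac{\phi''}{I\phi}.
$$

Both $\psi^2$ and $\chi$ are square integrable. For $\psi^2$ this follows from the inequality $\phi'^2\le2\|\phi''\|_\infty\phi$, valid for non-negative functions. Differentiating Eq. (3) once and twice gives

$$
\psi=2M\psi,\qquad\chi=2M\chi+2M\psi^2.\tag{24}
$$

Integration by parts gives $E\psi=0$, $E\chi=-2$, $E\chi\psi^2=0$ and $E\chi\psi=-\frac12E\psi^3$. Pairing the second relation in Eq. (24) with $\psi$ gives $E\psi^3=0$. Thus $y=\psi^2-1$ and $\chi+2$ are orthogonal to $1$ and $\psi$, and

$$
(1-2M)(\chi+2)=2My,\qquad\langle\chi+2,y\rangle=2.
$$

Suppose that no shape eigenvalue exceeds $3/8$. Then $M\le3/16$ on the orthogonal complement of $1$ and $\psi$. With $Y=\langle y,y\rangle$, we obtain

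$$
2=\langle y,\,2M(1-2M)^{-1}y\rangle\le\tfrac35Y,
$$

so $Y\ge10/3$.

Now let $(X,X')$ have density proportional to $\phi(x)^2J(x-x')\phi(x')^2$. Put $A_1=\psi(X)^2+\psi(X')^2$ and $A_2=\psi(X)\psi(X')$. Since $M\psi=\psi/2$,

$$
\operatorname{Cov}(A_1,A_2)=Y,\qquad\operatorname{Var}A_1=2Y+2\langle y,My\rangle,\qquad\operatorname{Var}A_2=\tfrac34+\langle y,My\rangle.
$$

The Cauchy–Schwarz inequality gives $Y^2\le\frac{19}{8}Y\big(\frac34+\frac3{16}Y\big)$. Hence $Y\le228/71<10/3$, a contradiction. ∎

*Proof of Theorem 3(b).* Let $J_\epsilon=g_1+\epsilon g_{1/2}$, with $\epsilon$ of either sign. Since $g_{1/2}\le\sqrt2\,g_1$, this interaction is positive and decreasing in $|x|$ for small $|\epsilon|$. At $\epsilon=0$, the number $1$ is not an even eigenvalue of $K$. The implicit function theorem in the even part of $H^1$ therefore gives a smooth family of profiles $\phi_\epsilon$. The simple eigenvalue $\lambda_2(\epsilon)$ is differentiable, with $\lambda_2(0)=1/2$.

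For $\epsilon>0$, $J_\epsilon$ is a Gaussian mixture, and the Lemma confines $\mu$ to $[1/2,1]$. As $\epsilon\downarrow0$, $\mu$ converges to a positive multiple of the point mass at $1/2$. By Eq. (16), the component $b=1/2$ puts mass at least $C_1\epsilon$ on $[2/3,1]$, with $C_1>0$.

For $n=2$, the weight $(c+p+p')^{-s}$ in Eq. (21) varies by at most a factor $2^s$ over the support. Also $\frac12(p^2+p'^2)-\frac14(p+p')^2=\frac14(p-p')^2$. It follows that $\theta_2\ge\frac14+C_2\epsilon$ with $C_2>0$. Since $\lambda_2\ge2\theta_2$, we have $\lambda_2'(0)>0$. Hence $\lambda_2(\epsilon)<1/2$ for small negative $\epsilon$. ∎
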